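# Unbiased time-smoothing and root-$n$ estimation of counterfactual curves from sporadic measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** In clinical cohorts the outcome is recorded at a few irregular visits, so few patients are measured at any given follow-up time. Existing time-smoothed estimators of counterfactual curves either accept some bias or keep an asymptotic variance that can be proportional to the number $\tau$ of time points. We ask how much smoothing can gain with no bias at all, assuming that being measured does not change a patient's counterfactual outcomes. From triples of visits of the same patient we construct a smoother that, with known weights, is exactly unbiased whatever the outcome trajectories are. Suppose that trajectories have mean-square smoothness $\beta$ and are recorded without error. Then $n$ times its worst-case variance has order $\tau$, $\tau/\log\tau$, $\tau^{2-2\beta}$, $\log\tau$, $\log\log\tau$ or $1$, with transitions at $\beta=1/2$, $1$ and $3/2$. No unbiased estimator improves on these orders. We also find the minimax risk over all estimators, up to constants, for every sample size, time grid and level of measurement error. In particular, with error-free measurements and a fixed expected number of visits per patient, the curve is root-$n$ estimable on arbitrarily fine grids if and only if $\beta>3/2$. We provide uniform confidence bands and a doubly robust version.

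## 1 Introduction

The g-formula (Robins, 1986) expresses the mean outcome under a time-varying intervention in terms of the observed data. Evaluating it at each follow-up time gives a counterfactual curve. The intervention may be any longitudinal modified treatment policy (LMTP; Díaz et al., 2023).

In health records, an outcome such as body weight might be measured five times in a thousand days. Only one patient in two hundred is then measured on a given day, and an estimator that relies on those patients is imprecise. It is natural to borrow from other days.

McGrath et al. (2025) do so through a parametric model for the curve, which risks bias. Susmann et al. (2025) instead pool the nuisance regressions of a sequentially doubly robust (SDR) estimator over time, a construction also used by Díaz (2026). Pooling avoids the parametric model and helps in finite samples, but it leaves the asymptotic variance unchanged. This raises a question: *can time-smoothing reduce the order of the variance without introducing bias, and by how much?*

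Work on sparse functional data suggests that little is possible. With a bounded number of noisy measurements per subject, the minimax squared error for a mean curve of smoothness $\alpha$ is $n^{-2\alpha/(2\alpha+1)}$, the same as for independent measurements (Cai and Yuan, 2011). Later work on sparse designs also obtains nonparametric rates (Golovkine et al., 2021; Kassi and Patilea, 2025; Patilea and Saidi, 2026). Within-subject correlation is known to improve the constant (Wang, 2003). The closest precedent we know for an improved *rate* is interval censoring with two inspections. There Birgé (1999) gains a logarithm by combining pairs of inspections at different distances.

We show that the gain can be much larger. When individual trajectories are smooth enough, the nonparametric rate is due entirely to measurement error, and without that error a few visits per patient give the parametric rate. Our main theorem covers all intermediate cases with matching upper and lower bounds, including the logarithmic factors. To our knowledge it is new even when there is no treatment or confounding.

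Three ingredients are borrowed. The assumption that measurement has no direct effect follows Robins et al. (2008) and Liu et al. (2021). Determinants were used for unbiased random quadrature by Ermakov and Zolotukhin (1960). Telescoping over resolutions is the device of multilevel Monte Carlo (Giles, 2008).

Section 2 states the model. Section 3 develops the estimators and the main results, Section 4 gives examples, and Section 5 discusses limitations. Proofs are in the Supplemental Material.

## 2 Data structure, target parameter, and identification

We observe $n$ independent copies of $X=(L_1,A_1,\dots,L_\tau,A_\tau,L_{\tau+1})\sim P$. Here $A_s=(Z_s,C_s,R_s)$ consists of a treatment, an indicator of remaining in the study, and a measurement indicator. We write $Y_s$ for the outcome revealed when $R_s=1$, so that $L_{s+1}$ contains $R_sY_s$. Susmann et al. (2025) call this outcome $Y_{s+1}$.

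### 2.1 Notation

Let $H_s$ be the history before $A_s$, and let $x_s=s/\tau$. Let $N_s=R_1+\dots+R_s$ and $N=N_\tau$. Fix $\lambda>0$, a nominal number of visits per patient, and set $p=\lambda/\tau$. We take $n,\tau\ge4$ and $p\le1/2$. The empirical distribution is $\mathsf P_n$.

A function $f$ from $[0,1]$ to a Banach space is called *$\gamma$-smooth* if, for $r=\lceil\gamma\rceil-1$, the functions $f,\dots,f^{(r)}$ have norm at most one everywhere and $\|f^{(r)}(x)-f^{(r)}(x')\|\le|x-x'|^{\gamma-r}$.

Constants in $\lesssim$ and $\asymp$ depend only on $\lambda$ and on the parameters $\alpha,\beta,\Gamma,q$ below. They do not depend on $n$, $\tau$, $\sigma$ or the target time $t$.

### 2.2 Counterfactual curves

Let $d(z_s,h_s)$ be a treatment policy. Let $g_{Z,s}$ and $g^d_{Z,s}$ be the densities of $Z_s$ and $d(Z_s,H_s)$ given $H_s$. Put $g_{C,s}=P(C_s=1\mid Z_s,H_s)$ and $g_{R,s}=P(R_s=1\mid C_s=1,Z_s,H_s)$.

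Let $Q$ be the g-formula law in which treatment is drawn from $g^d_{Z,s}$, no one is censored, and each $R_s$ is a fresh Bernoulli$(p)$ draw. The associated weights are
$$
w_s=\frac{g^d_{Z,s}}{g_{Z,s}}\,\frac{C_s}{g_{C,s}}\Big(\frac p{g_{R,s}}\Big)^{R_s}\Big(\frac{1-p}{1-g_{R,s}}\Big)^{1-R_s},\qquad W_s=\prod_{l\le s}w_l,\qquad W=W_\tau .
$$

**A1 (Overlap).** $Q\ll P$, so that $W=dQ/dP$, and $W_s\le\Gamma^{1+N_s}$ for all $s$ and a constant $\Gamma\ge1$.

This holds when the cumulative treatment and censoring weights are bounded, $g_{R,s}\le1/2$, and $g_{R,s}/p$ is bounded away from zero and infinity. Visits may depend on the observed history, and their probabilities may tend to zero.

**A2 (No effect of measurement).** Under $Q$, the vector $(R_s,R_sY_s)_{s\le\tau}$ has the law of $(\varepsilon_s,\varepsilon_sY^d_s)_{s\le\tau}$. Here the $\varepsilon_s$ are i.i.d. Bernoulli$(p)$, and $Y^d$ is an integrable trajectory independent of them.

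The target is the curve $\theta(t)=E\,Y_t^d$.

Under the identification conditions of Díaz et al. (2023), $Q$ describes an experiment that follows $d$ and schedules visits by coin flips. A2 then holds if each patient's trajectory under $d$ would be the same for every visit schedule. In that case $\theta$ is the curve of Susmann et al. (2025). For a static policy, measurement may still affect the *observed* outcomes through treatment.

**A3 (Smoothness).** $Y^d_s=S(x_s)+e_s$, where $S$ is $\beta$-smooth as a map into $L_2$, the mean $x\mapsto E\,S(x)$ is $\alpha$-smooth, $E\,e_s=0$, and $E\,e_s^2\le\sigma^2$. Here $0<\beta\le2$, $\alpha\ge\beta$ and $0\le\sigma\le1$.

Smoother trajectories are included in the case $\beta=2$. The errors need not be independent. Let $\mathcal M$ be the set of pairs $(d,P)$ satisfying A1–A3. Until Section 3.3, estimators may use the weight functions $w_s$.

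## 3 Unbiased and rate-optimal estimation

We proceed in three steps. We first locate the variance of the standard estimator, then construct the smoother and show that it is optimal, and finally allow estimated weights.

### 3.1 Standard estimator

Suppose there are no covariates, treatment or censoring, that $g_{R,s}=p$, and that each patient's outcome is constant over time with variance $v>0$. The influence function of the SDR estimator, pooled or not, has the orthogonal component $R_t\{Y_t-E(Y_t\mid H_t)\}/p$. Its variance is
$$
(1-p)^{t-1}v/p\ \ge\ e^{-2\lambda}\,v\,\tau/\lambda .
$$
The asymptotic variance thus grows linearly in $\tau$ even for constant trajectories. The estimator is efficient in a model that lets a visit change later outcomes, so any improvement must use a restriction such as A2.

### 3.2 Within-patient time-smoothed estimator

Fix $t$. Let $h_j=2^{-j}$ and define $J$ by $2\le\tau h_J<4$. Cut $(0,1]$ into right-closed intervals of length $h_j$, and let $B_j$ be the set of times $s$ for which $x_s$ lies in the same interval as $x_t$. For $0\le j\le J$, define three linear functionals of a trajectory $y$:

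- $K_jy$ is the fitted value at $x_t$ from least squares on $B_j$, using polynomials of degree at most $\ell=\max(3,\lceil\alpha\rceil)$.
- $\nu_jy$ is the average of $y$ on $B_j$.
- $G_jy$ is the slope of the least squares line on $B_j$.

We write $K_jy=\sum_aK_j(a)y_a$, and similarly for the others. Put $\psi_j=K_j-K_{j-1}$. Since $B_J$ has at most four points, $K_Jy=y_t$, and hence
$$
y_t=K_0y+\sum_{j=1}^J\psi_jy .
$$

Each $\psi_j$ vanishes on straight lines. Inverse weighting of single visits loses this property, so a patient's level and slope inflate the variance. Weighting *triples* preserves it. Define
$$
\Delta(a,b,c)=\det\begin{pmatrix}Y_a&1&x_a\\Y_b&1&x_b\\Y_c&1&x_c\end{pmatrix},
$$
and, for $0\le i\le k\le j$ with $j\ge1$,
$$
D_{ikj}=p^{-3}\sum_{a,b,c}R_aR_bR_c\,\psi_j(a)\,\nu_k(b)\,G_i(c)\,\Delta(a,b,c).
$$
Under $Q$, every $D_{ikj}$ is unbiased for the patient's own $\psi_jY^d$. It vanishes for every visit pattern when the trajectory is linear. Informally, the second visit removes the patient's level and the third removes the slope.

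We combine these estimates in inverse proportion to bounds on their variances. Set
$$
\omega_{ik}=\max(h_k^\beta,\;h_kh_i^{\beta-1}),\qquad
\kappa_{ikj}=\frac{h_ih_kh_j}{(\omega_{ik}+\sigma)^2},
$$
$$
I_j=\sum_{k=0}^j\sum_{i=0}^k\kappa_{ikj},\qquad V_M=\sum_{j=0}^M\frac1{I_j}.
$$
The smoothed outcome and the estimator of depth $M\le J$ are
$$
U_{t,M}=\frac1p\sum_aR_aK_0(a)Y_a+\sum_{j=1}^M\sum_{k=0}^j\sum_{i=0}^k\frac{\kappa_{ikj}}{I_j}D_{ikj},
\qquad \hat\theta_M(t)=\mathsf P_n(WU_{t,M}).\tag{1}
$$
Let $M_n$ be the largest $M\le J$ with $V_M\le nh_M^{2\alpha}$. It exists because $V_0\le4$.

**Theorem 1 (Optimal time-smoothing).** *For every $t\in\{1,\dots,\tau\}$ the following hold.*

*(a) Under A1 and A2 alone, $\hat\theta_J(t)$ is unbiased for $\theta(t)$, whichever values of $\alpha,\beta,\sigma$ are used to compute it.*

*(b) Among estimators that are unbiased on $\mathcal M$,*
$$\inf_{\hat\theta}\sup_{\mathcal M}\operatorname{Var}\hat\theta\asymp V_J/n,$$
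*and $\hat\theta_J(t)$ attains this order.*

*(c) Among all estimators,*
$$\inf_{\hat\theta}\sup_{\mathcal M}E\{\hat\theta-\theta(t)\}^2\asymp V_{M_n}/n,$$
*and $\hat\theta_{M_n}(t)$ attains this order.*

*The lower bounds hold already for bounded outcomes and $W=1$.*

**Corollary 1 (Rates).** *Let $\sigma=0$. The optimal variance in (b) has order $v(\tau)/n$, and the minimax risk in (c) has order $\min\{v(\tau)/n,\ r(n)\}$, where:*

| Trajectory smoothness | $v(\tau)$ | $r(n)$ |
|---|---|---|
| $\beta<1/2$ | $\tau$ | $n^{-2\alpha/(2\alpha+1)}$ |
| $\beta=1/2$ | $\tau/\log\tau$ | $(n\log n)^{-2\alpha/(2\alpha+1)}$ |
| $1/2<\beta<1$ | $\tau^{2-2\beta}$ | $n^{-\alpha/(\alpha+1-\beta)}$ |
| $1\le\beta<3/2$ | $\log\tau$ | $(\log n)/n$ |
| $\beta=3/2$ | $\log\log\tau$ | $(\log\log n)/n$ |
| $\beta>3/2$ | $1$ | $1/n$ |

*For $3/2<\beta<2$ and any $\sigma\in[0,1]$, the two orders are respectively*
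$$
\frac{1+\sigma\tau}n\qquad\text{and}\qquad\frac1n+\min\Big\{\frac{\sigma\tau}n,\ \Big(\frac\sigma n\Big)^{2\alpha/(2\alpha+1)}\Big\}.
$$

The threshold $3/2$ has a simple source. Three visits fall in a given window of length $h$ with probability of order $h^3$, and they depart from a straight line by about $h^\beta$. Inverse weighting contributes variance $h^{2\beta-3}$, which is summable over dyadic $h$ exactly when $\beta>3/2$. In that case the root-$n$ rate persists even when $\tau\gg n$, so that with high probability nobody is measured at time $t$.

Above the threshold, one estimator handles the whole curve without knowledge of $\beta$. In (1), take $\ell=3$ and $M=\min\{J,\lfloor(\log_2n)/3\rfloor\}$, and replace the sum over $(i,k)$ by $D_{jjj}$. Call the results $\tilde U_t$ and $\tilde\theta(t)$. With independent standard normal multipliers $\xi_l$, define
$$
\mathbb M(t)=n^{-1/2}\sum_{l=1}^n\xi_l\{(W\tilde U_t)(X_l)-\tilde\theta(t)\}.
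$$

**Theorem 2 (Uniform inference).** *Assume A1–A3 with $\sigma=0$ and $\beta>3/2$. Suppose that $S$ is $\beta$-smooth as a map into $L_q$ for some finite $q>1/(\beta-3/2)$. Then*
$$E\max_{t\le\tau}|\tilde\theta(t)-\theta(t)|\lesssim n^{-1/2}.$$
*Moreover, along any sequence of grids and laws satisfying these conditions,*
$$
\sup_f\big|E f\{\sqrt n(\tilde\theta-\theta)\}-E\{f(\mathbb M)\mid X_1,\dots,X_n\}\big|\to0
$$
*in probability as $n\to\infty$. The supremum is over functions $f:\mathbb R^\tau\to[-1,1]$ that are 1-Lipschitz for the maximum norm.*

Let $\hat c$ be the conditional 95% quantile of $\max_t|\mathbb M(t)|$. It follows that, for any fixed $\delta>0$, the band $\tilde\theta\pm(\hat c+\delta)/\sqrt n$ has asymptotic simultaneous coverage at least 95%.

### 3.3 Doubly robust time-smoothed estimator

Write $U=U_{t,M}$. The mean $E_QU$ is an ordinary LMTP parameter with terminal outcome $U$, so the SDR transformation of Díaz et al. (2023) applies to it. What needs checking is that its $\tau$ correction terms do not restore the large variance.

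Let $m_s=E_Q(U\mid A_s,H_s)$. For a function $m_s(z,c,r,h)$, put
$$
\bar m_s=p\,m_s\{d(Z_s,H_s),1,1,H_s\}+(1-p)\,m_s\{d(Z_s,H_s),1,0,H_s\},
$$
and set $\bar m_{\tau+1}=U$. With $\eta=(w_s,m_s)_{s\le\tau}$, define
$$
\varphi(\eta)=\bar m_1+\sum_{s=1}^\tau W_s(\bar m_{s+1}-m_s).
$$
Let $\hat\theta_{\rm dr}$ be the cross-fitted average of $\varphi(\hat\eta)$ over a fixed number of equal folds. We take $\hat w_s=0$ wherever $w_s=0$.

**Theorem 3 (Estimated nuisance parameters).** *Under A1–A3, $\operatorname{Var}\varphi(\eta)\lesssim V_M$. Suppose that in each fold $\|\varphi(\hat\eta)-\varphi(\eta)\|_{L_2(P)}=o_P(\sqrt{V_M})$ and*
$$
\sum_{s=1}^\tau \int\big|\hat W_{s-1}(w_s-\hat w_s)(\hat m_s-m_s)\big|\,dP=o_P\big(\sqrt{V_M/n}\big).
$$
*Then*
$$\hat\theta_{\rm dr}-E_QU=(\mathsf P_n-P)\varphi(\eta)+o_P\big(\sqrt{V_M/n}\big).$$

For $M=J$ we have $E_QU=\theta(t)$. For $M=M_n$ the difference is $O(\sqrt{V_M/n})$. Under these conditions the rates of Theorem 1 are therefore retained in probability.

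## 4 Examples

Each example satisfies A3 after rescaling the outcome.

**Rough trajectories.** Brownian deviations from a smooth mean have $\beta=1/2$. So do survival indicators whose event time has a bounded density. For $\alpha=1$ the table gives squared error $(n\log n)^{-2/3}$, which agrees with the interval censoring rate of Birgé (1999).

**Smooth trajectories.** Integrated Brownian deviations have $\beta=3/2$, so error-free sporadic measurement costs at most a factor $\log\log n$ relative to observing entire trajectories. For trajectories with bounded second derivatives it costs only a constant factor.

**Measurement error.** For fixed $\sigma>0$ we have $h_j/4\le I_j\le4h_j/\sigma^2$, and Theorem 1 returns the classical rate on fine grids. The last part of Corollary 1 describes the transition. For $3/2<\beta<2$, the root-$n$ rate holds on all grids exactly when $\sigma=O(n^{-1/(2\alpha)})$.

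## 5 Discussion

Time-smoothing can reduce the order of the variance without any bias. The size of the reduction is set by the smoothness of individual trajectories and the accuracy of the measurements. For $\hat\theta_J$, a wrong smoothness assumption affects only the variance.

The results have limits. A2 is not assumed by Susmann et al. (2025). It can fail if a visit changes a patient's behaviour, or if the policy uses a natural treatment value that responds to measurements. A1 bounds cumulative weights, so we do not address the loss of treatment overlap over long horizons. The estimator in Theorem 1(c) uses $\alpha$, $\beta$ and $\sigma$, and the conditions of Theorem 3 must be verified for the chosen learners. Finally, the results concern orders of magnitude. We have not optimized constants or run simulations, and triple weights may be unstable in small samples.

# Supplemental Material

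## S1 A moment bound for triples of visits

Under A2, let
$$\mathcal Z=\{x_s-x_t:\varepsilon_s=1\}\cup\{1,\,5/4,\,3/2\}.$$
The three auxiliary points are distinct from all actual visits, which lie in $(-1,1)$. For $0\le i\le k\le j\le J$, let $T_{ikj}$ count the ordered triples $(z,z',z'')$ of distinct points of $\mathcal Z$ with
$$|z|<2h_j,\qquad|z'|<2h_k,\qquad|z''|<2h_i.$$
The next lemma is used for both the upper and the lower bounds.

**Lemma 1.** *For any numbers $\rho_{ikj}\ge0$,*
$$
E\Big[\Gamma^{1+N}\Big(\sum\rho_{ikj}T_{ikj}\Big)^2\Big]\lesssim\sum\rho_{ikj}^2\,h_ih_kh_j .
$$

*Proof.* Let $\Lambda$ put mass $p$ at each $x_s-x_t$ and mass one at each auxiliary point. Since $\tau h_j\ge2$,
$$\Lambda\{|z|<2h_j\}\le p(4\tau h_j+1)+3\cdot\mathbf 1(j=0)\lesssim h_j.$$
Put
$$g(z,z',z'')=\sum\rho_{ikj}\mathbf 1(|z|<2h_j,\ |z'|<2h_k,\ |z''|<2h_i).$$
Then $\sum\rho_{ikj}T_{ikj}$ is the sum of $g$ over at most $(N+3)^3$ triples. By Cauchy–Schwarz, its square is at most $(N+3)^3$ times the sum of $g^2$ over those triples.

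Given that three specified points belong to $\mathcal Z$, the count $N$ is stochastically at most $3+N'$, where $N'$ is Binomial$(\tau,p)$. Also $E\,u^{N'}\le e^{\lambda(u-1)}$ for $u\ge1$. The expectation in the lemma is therefore $\lesssim\int g^2\,d\Lambda^{\otimes3}$.

Write $\tilde\rho_{ikj}=\rho_{ikj}(h_ih_kh_j)^{1/2}$, and note that $\min(h_j,h_{j'})=(h_jh_{j'})^{1/2}2^{-|j-j'|/2}$. Expanding the square gives
$$
\int g^2\,d\Lambda^{\otimes3}\lesssim\sum\tilde\rho_{ikj}\,\tilde\rho_{i'k'j'}\,2^{-(|i-i'|+|k-k'|+|j-j'|)/2}\lesssim\sum\tilde\rho_{ikj}^2 .
$$
The last step uses $2uu'\le u^2+u'^2$ and sums geometric series. ∎

## S2 Proof of Theorem 1

### Unbiasedness

By A1, $E_P(WU_{t,M})=E_QU_{t,M}$. Use A2 and condition on $Y^d$. Terms of $D_{ikj}$ with a repeated index vanish, and all others have $E(\varepsilon_a\varepsilon_b\varepsilon_c)=p^3$. A determinant is linear in each row, so
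$$
E(D_{ikj}\mid Y^d)=\det\begin{pmatrix}\psi_jY^d&0&0\\ \nu_kY^d&1&\nu_kx\\ G_iY^d&0&1\end{pmatrix}=\psi_jY^d .
$$
Hence $E(U_{t,M}\mid Y^d)=K_MY^d$. For $M=J$ this equals $Y_t^d$, which proves (a).

### Upper bounds

Each $B_j$ has at least two points, and $|B_j|\asymp\tau h_j$. We have
$$
|K_j(a)|+|\nu_j(a)|\lesssim(\tau h_j)^{-1},\qquad|G_j(a)|\lesssim(\tau h_j^2)^{-1}.\tag{2}
$$
The bounds for $\nu_j$ and $G_j$ follow from their explicit formulas. For $K_j$, rescale $B_j$ to $[0,1]$. As $|B_j|\to\infty$, the normalized Gram matrix of the monomials converges to the positive definite Hilbert matrix, which gives the bound for large blocks. For blocks of bounded size, it suffices that the entries of a projection matrix are at most one in absolute value.

Subtracting a straight line from $Y^d$ does not change $\Delta$. Subtract the Taylor polynomial of $S$ at $x_t$ of degree $\lceil\beta\rceil-1$. The remainder at time $s$ has $L_2$ norm at most $|x_s-x_t|^\beta+\sigma$. For $a\in B_{j-1}$, $b\in B_k$ and $c\in B_i$, expansion along the first column gives
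$$
\|\Delta(a,b,c)\|_{2}\lesssim(h_k^\beta+\sigma)h_i+(h_i^\beta+\sigma)h_k\lesssim h_i(\omega_{ik}+\sigma).\tag{3}
$$
Now condition on the coins $\varepsilon$. By (2), (3) and Minkowski's inequality,
$$
\{E(U_{t,M}^2\mid\varepsilon)\}^{1/2}\lesssim N+\sum_{i\le k\le j\le M}\frac{\kappa_{ikj}}{I_j}\,\frac{\omega_{ik}+\sigma}{h_ih_kh_j}\,T_{ikj}.
$$
A1 and Lemma 1 yield
$$
E_P(WU_{t,M})^2\le E_Q(\Gamma^{1+N}U_{t,M}^2)\lesssim1+\sum_{i\le k\le j\le M}\frac{\kappa_{ikj}}{I_j^2}\lesssim V_M.\tag{4}
$$
This proves the upper bound in (b).

The functional $K_M$ reproduces polynomials of degree $\ell$, and $\sum_a|K_M(a)|\lesssim1$. The bias at depth $M$ is therefore $\lesssim h_M^\alpha$, and it is zero if $M=J$. Since $I_{j+1}\ge I_j/2$,
$$V_{M+1}\le3V_M.\tag{5}$$
If $M_n<J$, maximality and (5) give $h_{M_n}^{2\alpha}\le3\cdot4^\alpha V_{M_n}/n$. This proves the upper bound in (c).

### Two hypotheses

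Take the identity policy, a constant treatment, no other covariates, no censoring, and $g_{R,s}=p$. Then $W=1$.

Fix an infinitely differentiable $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and zero outside $(-1,1)$. Put $\chi_j(z)=\chi(z/h_j)$.

Let $\zeta$ collect independent variables $\zeta_i,\zeta_i',\zeta_s''$, each with density $\cos^2(\pi u/2)$ on $[-1,1]$. With $z=x-x_t$, define
$$
S_0(x)=c_0\sum_{i=0}^Jh_i^\beta\Big\{\zeta_i+\mathbf 1(\beta>1)\,\zeta_i'\frac z{h_i}\Big\}\chi_i(z),
\qquad
S_1(x)=S_0(x)+\delta\sum_{j=0}^M\frac{\chi_j(z)}{I_j}.
$$
Set $e_s=\sigma\zeta_s''$, and let $P_0,P_1$ be the resulting laws of $X$. Their values of $\theta(t)$ differ by $\delta V_M$.

We claim that, for small constants $c_0,c_1>0$, both laws satisfy A3 whenever
$$0<\delta/I_j\le c_1h_j^\alpha\quad\text{for all }j\le M.\tag{6}$$
To see this, consider $\sum_jb_j\chi_j$ with $|b_j|\le h_j^\gamma$. The derivatives of $\chi_j$ are supported on $h_j/2\le|z|\le h_j$. Thus, for $l\ge1$, the $l$th derivative of the sum is $O(|z|^{\gamma-l})$. Integrating this bound with $l=\lceil\gamma\rceil$ shows that a fixed multiple of the sum is $\gamma$-smooth.

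For $\beta>1$, the same argument applies to $\sum_i\zeta_i'h_i^{\beta-1}z\chi_i(z)$. Its second derivative is $O(|z|^{\beta-2})$, and its lower derivatives are bounded by a multiple of $\sum_ih_i^{\beta-1}<\infty$. Taking $\gamma=\beta$ and $\gamma=\alpha$ proves the claim.

Write $\mathsf H^2(P_0,P_1)=\int(\sqrt{dP_0}-\sqrt{dP_1})^2$.

**Lemma 2.** $\mathsf H^2(P_0,P_1)\lesssim\delta^2V_M$.

*Proof.* Condition on the visits. Under $P_0$ the recorded outcomes are a linear function $\mathcal L\zeta$. We will reproduce the change in their mean by shifting $\zeta$, with a shift that depends on the visits.

Order the points of $\mathcal Z$ so that $|z_1|\le|z_2|\le\cdots$. Since $0<|z_2|\le|z_3|<2$, there are integers $0\le i_0\le k_0$ with
$$h_{k_0}\le|z_2|<2h_{k_0},\qquad h_{i_0}\le|z_3|<2h_{i_0}.$$
Fix $j\le M$, and put $i=\min(i_0,j)$ and $k=\min(k_0,j)$. We construct a vector $u_j$ such that $\mathcal Lu_j$ equals $\chi_j$ at every visit, and whose Euclidean norm satisfies
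$$|u_j|\lesssim T_{ikj}/(\omega_{ik}+\sigma).\tag{7}$$

Let $n_j$ be the number of points of $\mathcal Z$ in $(-h_j,h_j)$. If $n_j=0$, take $u_j=0$. Otherwise $|z_1|<h_j$, and the triple $(z_1,z_2,z_3)$ shows that $T_{ikj}\ge1$. If $n_j\ge3$, then also $T_{ikj}\ge n_j$. In all cases $\sqrt{n_j}\le2T_{ikj}$.

When $\sigma>0$, shifting the error variables gives a solution of norm at most $\sqrt{n_j}/\sigma$. To prove (7), it remains to find a solution of norm $\lesssim1/\omega_{ik}$ and take the shorter of the two.

*Case $\beta\le1$.* Here $\omega_{ik}=h_k^\beta$. If $k=j$, shift $\zeta_j$ by $1/(c_0h_j^\beta)$.

If $k<j$, then $k=k_0$. Both $\chi_j$ and $\chi_k$ vanish at $z_2,z_3,\dots$, and $\chi_k(z_1)=1$ because $|z_1|<h_k/2$. Shift $\zeta_k$ by $\chi_j(z_1)/(c_0h_k^\beta)$.

*Case $\beta>1$.* Here $\omega_{ik}=h_kh_i^{\beta-1}$. If $i=j$, then $k=j$, and we shift $\zeta_j$ as before.

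If $i<j$, then $i=i_0$. Let $b_0+b_1z$ be the line that agrees with $\chi_j$ at $z_1$ and $z_2$. Since $\chi_i\chi_j=\chi_j$, and both functions vanish at $z_3,z_4,\dots$,
$$(b_0+b_1z)\chi_i(z)=\chi_j(z)\qquad\text{for all }z\in\mathcal Z.$$
We have $|b_1|\lesssim1/h_k$. For $k=j$ this is the mean value theorem. For $k<j$ it follows from $|z_2-z_1|\ge h_k-h_j\ge h_k/2$. Consequently $|b_0|\le1+|b_1|h_j\lesssim1$.

Shift $\zeta_i$ by $b_0/(c_0h_i^\beta)$ and $\zeta_i'$ by $b_1/(c_0h_i^{\beta-1})$. Since $h_k\le h_i$, both shifts are $\lesssim1/\omega_{ik}$ in absolute value. This proves (7).

Under $P_1$ the recorded outcomes are therefore $\mathcal L(\zeta+u)$, where $u=\delta\sum_{j\le M}u_j/I_j$. The square root of the density of each coordinate of $\zeta$ has a weak derivative with squared $L_2$ norm $\pi^2/4$. Squared Hellinger distance is subadditive over products, so the laws of $\zeta$ and $\zeta+u$ have $\mathsf H^2\le\pi^2|u|^2/4$. Applying $\mathcal L$ cannot increase this distance.

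The visits have the same law under both hypotheses. Averaging over them and using (7) and Lemma 1,
$$
\mathsf H^2(P_0,P_1)\lesssim\delta^2E\Big\{\sum_{i\le k\le j\le M}\frac{T_{ikj}}{I_j(\omega_{ik}+\sigma)}\Big\}^2
\lesssim\delta^2\sum_{i\le k\le j\le M}\frac{\kappa_{ikj}}{I_j^2}=\delta^2V_M.\qquad∎
$$

### Lower bounds

For (c), take $M=M_n$ and $\delta=c_1(nV_M)^{-1/2}$. For $j\le M$,
$$\delta/I_j\le\delta V_M=c_1(V_M/n)^{1/2}\le c_1h_M^\alpha\le c_1h_j^\alpha,$$
so (6) holds. Lemma 2 gives $\mathsf H^2(P_0^n,P_1^n)\lesssim c_1^2$. For small $c_1$, the total variation distance is then at most $1/2$. Under one of the two laws, any estimator must err by at least $\delta V_M/2$ with probability at least $1/4$. Its maximum risk is at least $c_1^2V_M/(16n)$.

For (b), take $M=J$ and any $\delta$ small enough for (6). Let $\hat\theta$ be unbiased with maximum variance $v<\infty$. Under $P_0$ the target is zero, so Cauchy–Schwarz gives
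$$
\delta^2V_J^2=\Big\{\int\hat\theta\,d(P_1^n-P_0^n)\Big\}^2\le\mathsf H^2(P_0^n,P_1^n)\,(4v+2\delta^2V_J^2)\lesssim n\delta^2V_J\,(v+\delta^2V_J^2).
$$
Divide by $\delta^2$ and let $\delta\to0$ to obtain $v\gtrsim V_J/n$. ∎

## S3 Proof of Corollary 1

For $\sigma=0$, summing one geometric series gives
$$
I_j\asymp h_j\sum_{k\le j}h_k^{1-2\beta}\quad(\beta\le1),\qquad I_j\asymp\sum_{i\le j}h_i^{3-2\beta}\quad(\beta\ge1).
$$
In the six rows of the table, $I_j$ thus has order
$$h_j,\qquad(j+1)h_j,\qquad h_j^{2-2\beta},\qquad1,\qquad j+1,\qquad h_j^{3-2\beta}.$$
Summing reciprocals gives $V_M\asymp v(2^{M+2})$, and in particular $V_J\asymp v(\tau)$.

The sequence $V_M$ is defined for all $M\ge0$ and does not depend on $\tau$. Let $M'$ be the largest $M$ with $V_M\le nh_M^{2\alpha}$. Then $V_{M_n}=\min(V_J,V_{M'})$, and (5) gives $V_{M'}\asymp nh_{M'}^{2\alpha}$. Solving this relation gives $V_{M'}/n\asymp r(n)$.

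Now let $3/2<\beta<2$ and $\sigma>0$. By the same reasoning, it suffices to show that $V_M\asymp1+\sigma/h_M$. For the lower bound, note that $V_M\ge\max(1,1/I_M)$ and
$$
\frac{I_M}{h_M}\le\sum_{i\ge0}h_i\sum_{k\ge0}\frac{h_k}{(h_kh_i^{\beta-1}+\sigma)^2}\lesssim\frac1\sigma\sum_{i\ge0}h_i^{2-\beta}\lesssim\frac1\sigma .
$$

For the upper bound, first suppose that $h_j\le\sigma$. Choose $k\le j$ with $\sigma/2<h_k\le\sigma$. Then $I_j\ge\kappa_{0kj}\ge h_j/(8\sigma)$, so these levels contribute $O(\sigma/h_M)$ to $V_M$.

If $h_j>\sigma$, take the largest $i\le j$ with $h_jh_i^{\beta-1}\ge\sigma$. Then
$$
1/I_j\le1/\kappa_{ijj}\le4h_i^{2\beta-3}\lesssim h_j^{2\beta-3}+(\sigma/h_j)^{(2\beta-3)/(\beta-1)} .
$$
These terms have a bounded sum over the levels with $h_j>\sigma$. ∎

## S4 Proof of Theorem 2

The bias is zero if $M=J$. Otherwise it is $\lesssim h_M^\beta\lesssim n^{-\beta/3}=o(n^{-1/2})$, uniformly in $t$. It remains to treat the centred process.

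For a dyadic block $B$, let $\pi_{B,l}$ be the orthonormal polynomials of degree $l\le\min(3,|B|-1)$ for the uniform law on $B$. When $B=B_j$ and $a\in B$,
$$K_j(a)=|B|^{-1}\sum_l\pi_{B,l}(x_t)\,\pi_{B,l}(x_a).$$
Taking $a=t$ in (2) shows that these polynomials are uniformly bounded on $B$.

Hence $WD_{jjj}$ is a linear combination, with bounded coefficients, of at most eight variables that depend on $t$ only through $B_j$. They are obtained by replacing $\psi_j$ with $\pi_{B,l}\mathbf 1_B/|B|$, for $B\in\{B_j,B_{j-1}\}$. Let $\mathcal F_j$ be the set of these variables as $t$ varies, and define $\mathcal F_0$ similarly from the first term of (1). Then $|\mathcal F_j|\lesssim2^j$.

Note that $q>2$, and that (3) now holds in $L_q$. For $F\in\mathcal F_j$ with $j\ge1$, and $r\in\{2,q\}$,
$$
E_P|F|^r\lesssim h_j^{r(\beta-3)}E\big\{\Gamma^{(r-1)(1+N)}T_{jjj}^r\big\}\lesssim h_j^{r(\beta-3)+3}.
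$$
For the last step, use $T_{jjj}^r\le(N+3)^{3(r-1)}T_{jjj}$ and condition on a triple as in Lemma 1. For $j=0$ the moments are bounded, by (2) and the exponential moments of $N$.

Rosenthal's (1970) inequality states that, for i.i.d. centred variables $F_l$,
$$\Big\|n^{-1/2}\sum_lF_l\Big\|_q\lesssim\|F_1\|_2+n^{1/q-1/2}\|F_1\|_q.$$
Since $nh_j^3\ge1$ for $j\le M$, it gives
$$
\|\sqrt n(\mathsf P_n-P)F\|_q\lesssim h_j^{\beta-3/2}\{1+(nh_j^3)^{1/q-1/2}\}\lesssim h_j^{\beta-3/2}.
$$
Bounding a maximum by an $\ell_q$ norm, we obtain
$$
E\max_{F\in\mathcal F_j}|\sqrt n(\mathsf P_n-P)F|\lesssim h_j^{\beta-3/2-1/q}.\tag{8}
$$
The exponent is positive, so summing over $j$ proves the first claim.

The bound (8) also holds for the multiplier sums. Apply Rosenthal's inequality to $\xi_lF(X_l)$, and note that centring at $\mathsf P_nF$ only reduces the conditional Gaussian variance. In both processes, therefore, the levels above $j_0$ have an expected maximum that tends to zero as $j_0\to\infty$, uniformly in $n$, $\tau$ and $P$.

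For fixed $j_0$, the remaining levels are a uniformly Lipschitz image of the normalized sums of the variables in $\bigcup_{j\le\min(j_0,M)}\mathcal F_j$. This vector has bounded dimension and bounded $q$th moments. Every subsequence has a further subsequence along which its dimension is constant and its covariance converges.

Along that subsequence, Lyapunov's theorem gives a Gaussian limit. The empirical covariance converges in probability by uniform integrability, so the multiplier vector has the same conditional limit. Letting $n\to\infty$ and then $j_0\to\infty$ proves the second claim. ∎

## S5 Proof of Theorem 3

Set $m_0=E_QU$, $m_{\tau+1}=U$, $W_0=1$, $N_0=0$ and $N_{\tau+1}=N$. Let $\mathcal G_s$ be the $\sigma$-field generated by $(A_s,H_s)$, with $\mathcal G_0$ trivial.

On $\{W_s>0\}$, the definition of $Q$ and Jensen's inequality give
$$
E_P(\bar m_{s+1}\mid\mathcal G_s)=m_s,\qquad E_P(\bar m_{s+1}^2\mid\mathcal G_s)\le E_Q(m_{s+1}^2\mid\mathcal G_s).
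$$
Thus $\varphi(\eta)-m_0=\sum_{s=0}^\tau W_s(\bar m_{s+1}-m_s)$ is a sum of martingale differences. Since $E_Q(m_{s+1}^2\mid\mathcal G_s)\ge m_s^2$ and $N_s$ is nondecreasing, A1 yields
$$
\begin{aligned}
\operatorname{Var}\varphi(\eta)&\le\sum_{s=0}^\tau E_Q\{\Gamma^{1+N_s}(m_{s+1}^2-m_s^2)\}\\
&\le\sum_{s=0}^\tau E_Q\{\Gamma^{1+N_{s+1}}m_{s+1}^2-\Gamma^{1+N_s}m_s^2\}\le E_Q(\Gamma^{1+N}U^2).
\end{aligned}
$$
By (4), this is $\lesssim V_M$.

The rest is the standard SDR argument. Condition on a training sample and write
$$\varphi(\hat\eta)=\hat W_\tau U+\sum_{s=1}^\tau\hat W_{s-1}\big(\bar{\hat m}_s-\hat w_s\hat m_s\big).$$
If $\hat m$ is replaced by $m$, this has mean $m_0$, because each correction term in the definition of $\varphi$ has conditional mean zero. Subtract that case and use $E_P(\bar f\mid H_s)=E_P(w_sf\mid H_s)$ on $\{W_{s-1}>0\}$. We obtain
$$
\int\varphi(\hat\eta)\,dP-m_0=\sum_{s=1}^\tau\int\hat W_{s-1}(w_s-\hat w_s)(\hat m_s-m_s)\,dP,
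$$
which is $o_P(\sqrt{V_M/n})$ by assumption. By the conditional Chebyshev inequality, the centred average of $\varphi(\hat\eta)-\varphi(\eta)$ over the validation fold has the same order. Summing over the folds completes the proof. ∎
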